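\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}

\title{Convexity of the MAML Objective from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based meta-learning scores a model by its loss after a gradient step. Finn, Rajeswaran, Kakade and Levine based their analysis of online meta-learning on a theorem about this composite loss: if the task losses are $\beta$-smooth and $\mu$-strongly convex, with bounded gradients and Lipschitz Hessians, then for a small step it is $9\beta/8$-smooth and $\mu/8$-strongly convex. This note derives both conclusions from one identity, obtained by splitting a difference of gradients around the \emph{average} Jacobian of the update. The constants and the range of step sizes are unchanged. The proof has no auxiliary lemmas and no third derivatives. It holds on any convex domain, and it supplies the convexity step that the original argument omits.
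\end{abstract}

\section{Introduction}

There are two natural ways to study the curvature of the objective
\[
\tilde f(w)=f\big(w-\alpha\nabla\hat f(w)\big)
\]
used in model-agnostic meta-learning (MAML) \citep{maml}. One is to compute its Hessian. This treats upper and lower bounds together, but it calls for a third derivative of $\hat f$, which need not exist everywhere. The other, taken by \citet{oml}, is to compare gradients at two points. This needs only two derivatives, but in their proof it leads to separate chains of estimates for the two bounds. The lower chain controls a norm, and so loses the sign of the curvature. We show that a two-point comparison can retain the structure of the Hessian computation.

As an example, let $f$ and $\hat f$ be quadratic. The update then has a constant symmetric Jacobian $A$, the loss $f$ has a constant Hessian $B$, and
\[
\nabla\tilde f(w+h)-\nabla\tilde f(w)=ABA\,h .
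\]
Smoothness and strong convexity can both be read from the symmetric matrix $ABA$. In general, we take $A$ and $B$ to be the averages of these two derivatives along line segments. The same formula then holds up to an explicit error, which a single line bounds by $\frac{\mu}{8}\|h\|$.

\medskip\noindent\textbf{Our contributions:}
We use this identity to prove the main theorem of \citet[Theorem~1]{oml} at full strength. The whole proof (Appendix~\ref{app:proof}) consists of the identity and one estimate for each of its two terms. From calculus it uses only the chain rule and the fundamental theorem. We also rederive the two corollaries of the theorem, and check that neither of its constants can be improved.

\section{Foundations}

We first fix the definitions and recall the learning problem. Norms are Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order on symmetric matrices.

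\subsection{Smoothness and Strong Convexity}

A continuously differentiable function $F$ is \emph{$L$-smooth}, respectively \emph{$m$-strongly convex}, on a convex set $\cW\subseteq\R^d$ if for all $\theta,\phi\in\cW$, with $h=\phi-\theta$,
\begin{equation}\label{eq:def}
\|\nabla F(\phi)-\nabla F(\theta)\|\le L\|h\|,
\qquad\text{respectively}\qquad
\langle\nabla F(\phi)-\nabla F(\theta),h\rangle\ge m\|h\|^2 .
\end{equation}
Integrating the second inequality along the segment gives the familiar form
\begin{equation}\label{eq:tangent}
F(\phi)\ge F(\theta)+\langle\nabla F(\theta),h\rangle+\tfrac m2\|h\|^2 ,
\end{equation}
so $F$ is convex. By Cauchy--Schwarz, that inequality also gives $\|\nabla F(\phi)-\nabla F(\theta)\|\ge m\|h\|$, the form in which \citet{oml} state strong convexity.

\subsection{Online Meta-Learning}

In the setting of \citet{oml}, a learner picks $w_t\in\cW$ in round $t$, adapts it by the map $U_t(w)=w-\alpha\nabla\hat f_t(w)$, and pays $\tilde f_t(w_t)=f_t(U_t(w_t))$. Their \emph{follow the meta leader} (FTML) algorithm starts from any $w_1\in\cW$ and plays
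\[
w_{t+1}=\arg\min_{w\in\cW}\ \sum_{k=1}^t\tilde f_k(w).
\]

\section{Assumptions and Analysis}

\subsection{Assumptions}

Fix constants $G,\rho>0$ and $0<\mu\le\beta$. The following conditions concern a twice continuously differentiable function $f:\R^d\to\R$ and all points $\theta,\phi$ of a given convex set.

\begin{assumption}[$C^2$-smoothness]\label{as:smooth}
$\|\nabla f(\theta)\|\le G$, \ $\nabla^2f(\theta)\preceq\beta I$, \ and \ $\|\nabla^2f(\theta)-\nabla^2f(\phi)\|\le\rho\|\theta-\phi\|$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
$\nabla^2f(\theta)\succeq\mu I$.
\end{assumption}

These are the assumptions of \citet{oml}, in the Hessian form used in their appendix. Their main text asks instead that $f$ be convex with $\mu\|h\|\le\|\nabla f(\theta+h)-\nabla f(\theta)\|\le\beta\|h\|$. Letting $h\to0$ shows that the Hessian is then positive semidefinite with singular values in $[\mu,\beta]$, as required above.

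The original theorem imposes the assumptions on all of $\R^d$. There, a bounded gradient is incompatible with strong convexity, a conflict also noted by \citet{xu}. Our proof makes no use of this. We work on arbitrary convex sets, which covers both the printed statement and the bounded domains where the assumptions can be met. Appendix~\ref{app:example} gives an example.

\subsection{Analysis}

Write $U(w)=w-\alpha\nabla\hat f(w)$ for the update and $\tilde f=f\circ U$ for the loss after it.

\begin{theorem}\label{thm:main}
Let $0\le\alpha\le\min\{\frac1{2\beta},\frac{\mu}{8\rho G}\}$, and let $\cW,\cV\subseteq\R^d$ be convex sets with $U(\cW)\subseteq\cV$. If Assumptions~\ref{as:smooth} and~\ref{as:convex} hold for $\hat f$ on $\cW$ and for $f$ on $\cV$, then $\tilde f$ is $9\beta/8$-smooth and $\mu/8$-strongly convex on $\cW$. In particular, it is convex there.
\end{theorem}

\begin{proof}
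The proof is in Appendix~\ref{app:proof}.
\end{proof}

The choice $\cW=\cV=\R^d$ gives Theorem~1 of \citet{oml}. The choice $\cV=\cW$ matches their online protocol, where updates map the parameter set into itself. Their two corollaries follow by standard arguments, which we include for completeness.

\begin{corollary}[MAML objective]
If each pair $f_i,\hat f_i$ meets the hypotheses of Theorem~\ref{thm:main} with the same $\cW$, then $\frac1M\sum_{i=1}^M\tilde f_i$ is $9\beta/8$-smooth and $\mu/8$-strongly convex on $\cW$.
\end{corollary}

\begin{proof}
Averaging preserves both inequalities in \eqref{eq:def}.
\end{proof}

\begin{corollary}[Regret of FTML]
If each pair $f_t,\hat f_t$ meets the hypotheses of Theorem~\ref{thm:main} with the same closed set $\cW$, then FTML satisfies
\[
\sum_{t=1}^T\tilde f_t(w_t)-\min_{w\in\cW}\sum_{t=1}^T\tilde f_t(w)\le\frac{4G^2}{\mu}(1+\log T).
\]
\end{corollary}

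\begin{proof}
We use the usual analysis of follow the leader \citep[see, e.g.,][]{mcmahan}. Let $F_t=\sum_{k\le t}\tilde f_k$, with $F_0=0$, and let $h_t=w_{t+1}-w_t$. The regret equals $\sum_{t=1}^T\big(F_t(w_t)-F_t(w_{t+1})\big)$. Optimality of $w_t$ gives $\langle\nabla F_{t-1}(w_t),h_t\rangle\ge0$. Also $\|\nabla\tilde f_t\|\le G$ on $\cW$, since $\|\nabla U_t\|\le1$ there. By Theorem~\ref{thm:main}, inequality \eqref{eq:tangent} holds for $F_t$ with $m=t\mu/8$, so
\[
F_t(w_t)-F_t(w_{t+1})\le G\|h_t\|-\frac{t\mu}{16}\|h_t\|^2\le\frac{4G^2}{t\mu}.
\]
Summing over $t$ gives the bound.
\end{proof}

\section{Connections to Related Work}

\textbf{Analysis of MAML:}
The closest argument is that of \citet{oml}. Their proof passes through a line integral formula, a mean value inequality and a contraction lemma for gradient descent. It then splits the gradient difference using the Jacobian at one endpoint, and runs three chains of estimates: one for the error term and two for the main term. The lower bound it reaches is $\|\nabla\tilde f(\phi)-\nabla\tilde f(\theta)\|\ge\frac\mu8\|\phi-\theta\|$. The concave function $-\frac\mu2\|w\|^2$ also satisfies this, so convexity needs a further argument.

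We keep their idea of a main term plus an error of size $\alpha\rho G$, and their arithmetic $\frac\mu4-\frac\mu8$. What we change is the matrix around which the split is made. With the average Jacobian, the same matrix stands on both sides of $B$. One matrix inequality then replaces the contraction lemma and both chains for the main term, and it gives convexity as well.

Among later works, \citet{xu} obtain a local version of the theorem for $\hat f=f$, with the same constants and the same chain of estimates for smoothness. \citet{fallah21} quote the strong convexity statement in order to prove generalization bounds. For nonconvex losses, \citet{fallah20} and \citet{ji} bound the smoothness of the one-step and multi-step objectives, respectively.

\medskip\noindent\textbf{Composite optimization:}
\citet[Lemma~4.2]{dp} compare function values to show that a Lipschitz convex function of a smooth map is weakly convex. Combined with a lower bound on $\|U(\phi)-U(\theta)\|$, their argument can be adapted to give the strong convexity half of Theorem~\ref{thm:main}. The Lipschitz bound on the gradient then takes a second argument.

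\medskip\noindent\textbf{Averaged derivatives:}
Writing a difference of gradients as an averaged Hessian times a displacement is classical \citep{or}; \citet{lm} call it the mean Hessian theorem. Equally standard is the second-order chain rule, which for $\hat f\in C^3$ reads
\[
\nabla^2\tilde f=\nabla U\,\nabla^2f(U)\,\nabla U-\alpha\nabla^3\hat f\,[\nabla f(U)].
\]
Under Assumption~\ref{as:smooth}, using this formula requires smoothing or almost-everywhere differentiation, followed by an integration. Our identity \eqref{eq:key} is an exact two-point counterpart that needs neither device. We have not seen it used for this theorem.

\section{Discussion and Future Work}

Splitting around the average Jacobian reduces Theorem~\ref{thm:main} to the quadratic case and one error estimate. We close with two remarks on the reach of this argument.

\medskip\noindent\textbf{Weaker assumptions.}
The proof never uses the gradient bound for $\hat f$ or the Lipschitz bound on $\nabla^2f$. It needs only $\nabla^2\hat f\succeq0$ in place of strong convexity of $\hat f$, and it uses $\|\nabla f\|\le G$ only on $U(\cW)$.

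\medskip\noindent\textbf{Several gradient steps.}
\citet{oml} raise the case of multi-step updates. Take $\cV=\cW$ and replace $U$ by its $k$-fold iterate $U^k$, where $k\alpha\le\min\{\frac1{2\beta},\frac\mu{8\rho G}\}$. One step multiplies distances by a factor in $[1-\alpha\beta,1]$, since its average Jacobian has eigenvalues in that interval. The Jacobian of $U^k$ is therefore a product of $k$ factors, each of norm at most $1$ and $\alpha\rho$-Lipschitz in the starting point. In the notation of Appendix~\ref{app:proof}, identity \eqref{eq:key} holds with main term $A^\top BAh$ and with transposes in $e$, and
\[
\|A\|\le1,\qquad
\|Ah\|\ge(1-\alpha\beta)^k\|h\|\ge\tfrac12\|h\|,\qquad
\|e\|\le k\alpha\rho G\|h\|\le\tfrac\mu8\|h\|.
\]
As $\langle A^\top BAh,h\rangle\ge\mu\|Ah\|^2$, the function $f\circ U^k$ is again $9\beta/8$-smooth and $\mu/8$-strongly convex. We do not address step sizes that stay fixed as $k$ grows.

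\appendix

\section{One-Dimensional Example}\label{app:example}

This example shows that the hypotheses of Theorem~\ref{thm:main} can be met and that its constants are tight. It plays no part in the proof. Let $0<\mu<\beta$ and $0<\alpha\le\frac1{2\beta}$, and set $\rho=\mu/(8\alpha G)$. For $a\in(\mu,\beta)$, $b\in[\mu,\beta]$ and $|g|<G$, take
\[
\hat f(w)=\tfrac a2w^2+\tfrac\rho6w^3,\qquad f(w)=\tfrac b2w^2+gw .
\]
Both functions satisfy the assumptions on $\cW=\cV=[-r,r]$ for small $r>0$. The update maps this interval into itself, because $U(0)=0$ and $\frac12\le U'\le1$. Differentiating twice gives
\[
\tilde f''(0)=(1-\alpha a)^2\,b-\frac\mu8\cdot\frac gG .
\]
For $\alpha=\frac1{2\beta}$ and $b=\mu$, this tends to $\mu/8$ as $a\to\beta$ and $g\to G$. For $b=\beta$, it tends to $9\beta/8$ as $\alpha\to0$, $\mu\to\beta$ and $g\to-G$. So neither $1/8$ nor $9/8$ can be replaced by a better number.

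\section{Theoretical Analysis}\label{app:proof}

We repeat the statement for convenience.

\medskip\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{Let $0\le\alpha\le\min\{\frac1{2\beta},\frac{\mu}{8\rho G}\}$, and let $\cW,\cV\subseteq\R^d$ be convex sets with $U(\cW)\subseteq\cV$. If Assumptions~\ref{as:smooth} and~\ref{as:convex} hold for $\hat f$ on $\cW$ and for $f$ on $\cV$, then $\tilde f$ is $9\beta/8$-smooth and $\mu/8$-strongly convex on $\cW$. In particular, it is convex there.}

\begin{proof}
Fix $\theta,\phi\in\cW$, and put $h=\phi-\theta$, $g_0=\nabla f(U(\theta))$ and $g_1=\nabla f(U(\phi))$. Let $J_s=I-\alpha\nabla^2\hat f(\theta+sh)$ be the Jacobian of $U$ at $\theta+sh$, and define the symmetric matrices
\[
A=\int_0^1J_s\,ds,\qquad
B=\int_0^1\nabla^2f\big((1-s)U(\theta)+sU(\phi)\big)\,ds .
\]
The fundamental theorem of calculus gives $U(\phi)-U(\theta)=Ah$, and then $g_1-g_0=BAh$. Hence, by the chain rule,
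\begin{equation}\label{eq:key}
\nabla\tilde f(\phi)-\nabla\tilde f(\theta)
=J_1g_1-J_0g_0
=ABA\,h+\underbrace{(J_1-A)g_1+(A-J_0)g_0}_{e}.
\end{equation}
Since $\alpha\beta\le\frac12$, the eigenvalues of $A$ lie in $[\frac12,1]$. Those of $B$ lie in $[\mu,\beta]$, so
\[
\tfrac\mu4I\preceq\mu A^2\preceq ABA\preceq\beta A^2\preceq\beta I .
\]
Since $\|J_1-J_s\|\le\alpha\rho(1-s)\|h\|$ and $\|J_s-J_0\|\le\alpha\rho s\|h\|$,
\[
\|e\|\le G\int_0^1\big(\|J_1-J_s\|+\|J_s-J_0\|\big)\,ds\le\alpha\rho G\|h\|\le\tfrac\mu8\|h\| .
\]
The vector \eqref{eq:key} therefore has norm at most $(\beta+\frac\mu8)\|h\|\le\frac{9\beta}8\|h\|$, and its inner product with $h$ is at least $(\frac\mu4-\frac\mu8)\|h\|^2=\frac\mu8\|h\|^2$. These are the two inequalities in \eqref{eq:def}.
\end{proof}

\end{document}
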